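\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\parskip \medskipamount

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wt}{\widetilde{W}}

\title{On open-loop equilibria that depend on odd-order moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study open-loop Nash equilibrium controls for a scalar linear diffusion with deterministic coefficients,
when the objective is the mean of the terminal state minus an expected polynomial penalty $S$ on its deviation from the mean.
Wang et al.\ (SIAM J.\ Control Optim.\ 63: 1560--1589, 2025) found a deterministic equilibrium that ignores the odd part of $S$.
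We ask whether every equilibrium does so, and the answer is no.
Suppose that the deterministic equilibrium exists.
It is the only one if $S''$ has no real zero.
If $S'''$ has no real zero, then there is a continuum of equilibria with skewed, exponentially integrable terminal states.
Unless the reward for risk vanishes identically, they can be chosen so that each of them determines all the coefficients of $S$.
In particular, the Taylor truncation of order $n$ of the exponential penalty has a unique equilibrium if and only if $n$ is even.
With a positive weight on the variance and nonnegative weights on the other even moments,
every penalty of odd degree has a continuum of equilibria once the accumulated reward for risk is large enough.
For the mean-variance-skewness problem we find all equilibria.
Their values are unbounded, and the deterministic one is strictly Pareto dominated.
\end{abstract}

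\noindent {\bf Keywords:} time-inconsistency, higher-order moment, open-loop Nash equilibrium control, non-uniqueness, prudence, quadratic BSDE

\noindent {\bf AMS2020 classification:} Primary: 93E20, 91G80; Secondary: 60H10, 91G10

\section{Introduction}

When a criterion is nonlinear in conditional expectations, a plan that is optimal today need not be optimal tomorrow.
Since \citet{Strotz}, such problems have been treated as games among the successive selves of the decision maker.
For controlled diffusions, \citet{HJZ12,HJZ17} introduced the open-loop Nash equilibrium control (ONEC)
and proved its uniqueness for scalar linear-quadratic and mean-variance problems.

\citet{WLBYW} brought higher-order central moments into this theory.
Their main example has linear dynamics and the objective function
\begin{equation}\label{eq:penalty}
\kappa \E_t[X_T]-\E_t\big[S(X_T-\E_t[X_T])\big],
\qquad S(x)=\sum_{j=2}^n(-1)^j\frac{\kappa_j}{j!}x^j .
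\end{equation}
They obtained an equilibrium that is a deterministic function of time.
Its terminal state is Gaussian, and it does not involve $\kappa_3,\kappa_5,\dots$ at all.
An investor who follows it behaves in the same way whether she seeks or avoids skewness.
They discuss this feature in their Remark~5.3 and use it, as $n\to\infty$, to pass from the exponential penalty to the hyperbolic cosine penalty.
This raises a question.
\emph{Is the irrelevance of odd-order moments a property of the game, or only of the equilibrium that was found?}

We show that it is only a property of that equilibrium.
The mechanism is a self-confirming expectation.
If the future selves take more risk after gains, then additional exposure today makes the terminal state more positively skewed.
A preference for skewness can make this exposure worthwhile even when risk earns no premium.
Since continuous time has no last trading date, backward induction does not rule such behavior out.

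The closest work on the control problem is \citet{WLW}.
It gives a necessary and sufficient condition for an ONEC,
and treats a mean-variance-skewness problem with random coefficients through an existence and uniqueness result for a quadratic backward stochastic differential equation (BSDE).
Strong closed-loop equilibria are studied by \citet{Wang}, and general law-dependent preferences by \citet{LXY}.
Multiple equilibria are known for other preferences.
For instance, \citet{CLWX} find a continuum of deterministic equilibria when a random risk aversion has infinite mean,
which makes the equation for the variance singular at the terminal time.
In our setting that equation is regular and has only one solution.

On the BSDE side, \citet{AIP} and \citet{FMW} showed that a scalar quadratic equation can have a continuum of square-integrable solutions,
because a stochastic exponential need not be a martingale.
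Our treatment of $n=3$ applies their idea.
For $n\ge4$ the equilibrium condition is a coupled quadratic system, which their exponential transform does not linearize,
and a second-order condition must hold along the solution.
We construct solutions of this system by other means, using as one tool the small-data contraction of \citet{Tevzadze}.

Our results are the following. All of them assume that the deterministic equilibrium exists.
\emph{Firstly}, for a general smooth function of the central moments, we reduce multiplicity to a deterministic problem.
A solution of a certain ordinary differential system, which we call a gambling curve, describes an equilibrium in a market without risk premium.
We prove that it yields a continuum of ONECs for an arbitrary continuous deterministic risk premium (Theorem~\ref{thm:graft}).
\emph{Secondly}, we construct a gambling curve whenever $S'''$ has no real zero.
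Up to reflection, this says that the utility $-S$ is strictly prudent in the sense of \citet{Kimball}.
We obtain a continuum of skewed ONECs.
If the reward for risk is not identically zero, each of them reveals every $\kappa_j$ (Theorem~\ref{thm:main}).
\emph{Thirdly}, we complement this with uniqueness when $S''>0$ (Theorem~\ref{thm:unique}), which shows that the odd-order moments cause the multiplicity.
For the truncated exponential penalties, the parity of $n$ decides uniqueness on every horizon (Corollary~\ref{cor:parity}).
\emph{Finally}, we describe all ONECs for $n=3$ and find some that every self strictly prefers to the deterministic one (Theorem~\ref{thm:mvs}).
We also give an explicit sufficient condition for multiplicity when moments are replaced by cumulants (Theorem~\ref{thm:cumulant}).

Section~\ref{sec:model} sets up the model and the equilibrium equations.
Sections~\ref{sec:unique} and~\ref{sec:multiple} give the conditions for uniqueness and for multiplicity.
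Section~\ref{sec:cases} applies them to particular objective functions, and Section~\ref{sec:end} concludes.

\section{Model and problem formulation}\label{sec:model}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with completed natural filtration $\{\mathcal F_t\}$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$.
As in \citet[Section~5]{WLBYW}, the state follows
\[
dX_t=(A_tX_t+B_tu_t+C_t)\,dt+(D_tu_t+F_t)\,dW_t,\qquad X_0=x_0,
\]
where $A,B,C,D,F$ are deterministic and continuous, and $D$ never vanishes.
Fix $n\ge2$, $\kappa\ge0$ and $\psi\in C^2(\R^{n-1})$, with arguments $z_2,\dots,z_n$. The objective function is
\[
J(t,X_t,u)=\kappa M_t+\psi(m(t)),\qquad M_t=\E_t[X_T],\quad m_j(t)=\E_t[(X_T-M_t)^j],
\]
where $m=(m_2,\dots,m_n)$.
A real progressively measurable $u$ is \emph{admissible} if $\E\int_0^Tu_t^2dt<\infty$ and $X_T\in L^{2n-2+\epsilon}$ for some $\epsilon>0$.
Controls that agree $dt\otimes d\mathbb P$-a.e.\ are identified.

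\begin{definition}\label{def:onec}
An admissible $u$ is an ONEC if, for a.e.\ $t$ and every $\mathcal F_t$-measurable $\zeta$ for which $u+\zeta1_{[t,t+\varepsilon)}$ is admissible,
\begin{equation}\label{eq:onec}
\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\Big(J(t,X_t,u)-J(t,X_t,u+\zeta1_{[t,t+\varepsilon)})\Big)\ge0\quad\text{a.s.}
\end{equation}
\end{definition}

These are the notions of admissibility and equilibrium used by \citet{WLBYW}.
In \eqref{eq:onec}, $\E_t$ is computed from a regular conditional distribution, so that null sets do not depend on $\varepsilon$.

Put $\lambda=B/D$, and call $\ell=\kappa\lambda$ the \emph{reward for risk}.
With $\pi_t=e^{\int_t^TA}(D_tu_t+F_t)$, we have
\begin{gather*}
X_T=\Theta(t,X_t)+\int_t^T\pi_s(\lambda_sds+dW_s),\\
\Theta(t,x):=xe^{\int_t^TA}+\int_t^Te^{\int_s^TA}(C_s-\lambda_sF_s)\,ds .
\end{gather*}
Let $\mathbb Q$ be the measure under which $W+\int\lambda\,ds$ is a Brownian motion.
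Both $d\mathbb Q/d\mathbb P$ and its reciprocal have all moments.
Martingale representation under $\mathbb Q$ and the Burkholder--Davis--Gundy (BDG) inequalities therefore give two facts.
An admissible control is determined by $X_T$ modulo constants.
Every $\mathcal F_T$-measurable $\xi$ with all moments finite equals $X_T$, up to a constant, for an admissible control, which we say \emph{replicates} $\xi$.

We use the following conventions.
A vector of moments is extended by $m_0=1$ and $m_1=0$.
A derivative or diffusion coefficient $q$ of such a vector is extended by $q_0=q_1=0$.
For a polynomial $P$ of degree at most $n$, let $\langle m,P\rangle=\sum_jP^{(j)}(0)m_j/j!$, and define $\langle q,P\rangle$ likewise.
Let $\Gamma$ be a standard normal variable independent of everything else, and set
\[
P_b(x)=\E[P(x+\sqrt b\,\Gamma)],\qquad \alpha_j(b)=\E[(\sqrt b\,\Gamma)^j],\qquad \vec\alpha=(\alpha_2,\dots,\alpha_n).
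\]
Define
\[
G(m)=-\sum_{j=2}^nj(j-1)\psi_{z_j}(m)\,m_{j-2},\qquad H(m,q)=-\sum_{j=2}^nj\,\psi_{z_j}(m)\,q_{j-1}.
\]
For \eqref{eq:penalty} we have $\psi(m)=-\langle m,S\rangle$, $G(m)=\langle m,S''\rangle$ and $H(m,q)=\langle q,S'\rangle$.
The letter $K$ denotes a constant that may change from line to line.

\begin{lemma}\label{lem:moments}
For an admissible control, write $dM=Z\,dW$. Then $m(T)=0$ and, for some process $q$,
\begin{equation}\label{eq:moments}
dm_j=q_j\,dW-\Big(jZq_{j-1}+\binom j2Z^2m_{j-2}\Big)dt,\qquad 2\le j\le n.
\end{equation}
Conversely, let $(m,q,Z)$ solve \eqref{eq:moments} with $m(T)=0$, and let $\sup_t|m(t)|$ and $\int_0^TZ^2dt$ have all moments.
Then $m$ is the vector of conditional central moments of $\int_0^TZ\,dW$.
\end{lemma}

\begin{proof}
Write $\hat m(w)=\sum_jm_jw^j/j!$, and similarly for other vectors, and compute modulo $w^{n+1}$.
The coefficient of $w^j/j!$ in $e^{wM}\hat m$ is $R_j=\sum_i\binom jim_iM^{j-i}$.
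If $dm=q\,dW-g\,dt$, It\^o's formula gives
\begin{equation}\label{eq:generating}
d(e^{wM}\hat m)=e^{wM}\Big[(\hat q+wZ\hat m)\,dW+\big(wZ\hat q+\tfrac12w^2Z^2\hat m-\hat g\big)dt\Big].
\end{equation}
So \eqref{eq:moments} holds exactly when all the $R_j$ are local martingales.
For an admissible control, $R_j(t)=\E_t[X_T^j]$, and $m$ is a polynomial in these martingales.
In the converse statement, take $M=\int Z\,dW$. Then $R_j$ has an integrable supremum and terminal value $M_T^j$.
\end{proof}

The next criterion is the form taken in our model by \citet[Theorem~4.1]{WLW}.
We prove it directly for the present class of controls.

\begin{lemma}\label{lem:criterion}
An admissible control is an ONEC if and only if
\begin{equation}\label{eq:criterion}
G(m)Z+H(m,q)=\ell,\qquad G(m)\ge0,\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}
In that case the left-hand side of \eqref{eq:onec} is strictly positive where $\zeta\ne0$ and $G(m(t))>0$.
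\end{lemma}

\begin{proof}
Let $e_s=D_se^{\int_s^TA}$, $U=\int_t^{t+\varepsilon}e_sdW_s$ and $Y=X_T-M_t$.
The perturbation adds $\zeta\int_t^{t+\varepsilon}e_s\lambda_sds$ to $M_t$ and $\zeta U$ to $Y$.
Expand $\E_t[(Y+\zeta U)^j]$ for $j\le n$.
By the Cauchy--Schwarz inequality, the terms containing $U^k$ with $k\ge3$ are $O(\varepsilon^{3/2})$, and
\[
\big|\E_t[Y^{j-2}U^2]-m_{j-2}(t)\E[U^2]\big|
\le\E[U^4]^{1/2}\,\E_t\big[|\E_{t+\varepsilon}[Y^{j-2}]-\E_t[Y^{j-2}]|^2\big]^{1/2}=o(\varepsilon).
\]
For $i\le n-1$, write $dR_i=\eta_i\,dW$, where $\eta_i\in L^2(dt\otimes d\mathbb P)$ by admissibility. Then
\[
\E_t[Y^{j-1}U]=\sum_i\binom{j-1}i(-M_t)^{j-1-i}\,\E_t\int_t^{t+\varepsilon}e_s\eta_i(s)\,ds .
\]
The Hardy--Littlewood maximal function of $e\eta_i$ in the time variable belongs to $L^2(dt\otimes d\mathbb P)$.
Lebesgue's differentiation theorem and conditional dominated convergence thus give
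$\varepsilon^{-1}\E_t\int_t^{t+\varepsilon}e\eta_i\,ds\to e_t\eta_i(t)$ a.s., for a.e.\ $t$.
By \eqref{eq:generating}, it follows that $\varepsilon^{-1}\E_t[Y^{j-1}U]\to e_t(q_{j-1}+(j-1)Zm_{j-2})$.
By the chain rule, the quotient in \eqref{eq:onec} converges to
\[
\tfrac12\zeta^2e_t^2\,G(m)+\zeta e_t\big(G(m)Z+H(m,q)-\ell\big).
\]
This proves sufficiency and the last assertion. For necessity, take rational constants $\zeta$.
\end{proof}

On the open set $\mathcal O=\{G>0\}$, put
\[
\mathcal Z(m,q,l)=\frac{l-H(m,q)}{G(m)},\qquad f_j(m,q,l)=j\mathcal Zq_{j-1}+\binom j2\mathcal Z^2m_{j-2}.
\]
For $\mathcal O$-valued $m$, conditions \eqref{eq:moments} and \eqref{eq:criterion} amount to $Z=\mathcal Z(m,q,\ell)$ and the BSDE
\begin{equation}\label{eq:bsde}
dm=q\,dW-f(m,q,\ell)\,dt,\qquad m(T)=0.
\end{equation}
The following condition is in force throughout.

\begin{assumption}\label{ass}
There is $y\in C^1[0,T]$ such that $y_T=0$, $G(\vec\alpha(y_t))>0$ and $y_t'=-\ell_t^2/G(\vec\alpha(y_t))^2$ for all $t$.
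\end{assumption}

Then $(\vec\alpha(y),0)$ solves \eqref{eq:bsde}.
The corresponding control $u^\circ$, for which $\pi=Z=Z^\circ:=\ell/G(\vec\alpha(y))$, is the equilibrium of \citet[Theorem~5.9]{WLBYW}.
For \eqref{eq:penalty}, the assumption holds if $S''>0$, or if $\kappa_2>0$ and all $\kappa_{2j}\ge0$.
Indeed, in both cases $G(\vec\alpha(b))=S_b''(0)$ has a positive lower bound, and $y$ is given by
\begin{equation}\label{eq:y}
\int_0^{y_t}S_b''(0)^2\,db=\int_t^T\ell_s^2\,ds .
\end{equation}

We end this section with three standard estimates. For an interval $I=[t',t'']$, let
\[
|g|_I=\sup_{t\in I}\Big\|\E_t\int_t^{t''}|g_s|\,ds\Big\|_\infty,\qquad
\|(x,z)\|_I=\max\Big\{\sup_{t\in I}\|x_t\|_\infty,\ \big||z|^2\big|_I^{1/2}\Big\}.
\]
The energy inequality \citep[Section~2.1]{Kazamaki} states that
\begin{equation}\label{eq:energy}
\E_t\Big[\Big(\int_t^{t''}|g_s|\,ds\Big)^k\Big]\le k!\,|g|_I^k,\qquad t\in I,\ k\in\mathbb N.
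\end{equation}
Next, if $x_t=\E_t[x_{t''}+\int_t^{t''}g\,ds]$ and $dx=z\,dW-g\,dt$ on $I$, then
\begin{equation}\label{eq:linear}
\|(x,z)\|_I\le\|x_{t''}\|_\infty+2|g|_I .
\end{equation}
To see this, let $a=\|x_{t''}\|_\infty$. Then $|x|\le a+|g|_I$, and It\^o's formula for $|x|^2$ gives $||z|^2|_I\le a^2+2(a+|g|_I)|g|_I$.
Lastly, $\mathcal Z$ is a linear form and $f$ is a quadratic form in $(q,l)$, with coefficients in $C^1(\mathcal O)$.
So each compact $\mathcal K\subset\mathcal O$ has a constant $L\ge1$ such that, for $m,m'\in\mathcal K$ and $\chi=|q|+|q'|+|l|+|l'|$,
\begin{equation}\label{eq:lipschitz}
\begin{aligned}
|\mathcal Z(m,q,l)-\mathcal Z(m',q',l')|&\le L\big(\chi|m-m'|+|q-q'|+|l-l'|\big),\\
|f(m,q,l)-f(m',q',l')|&\le L\chi\big(\chi|m-m'|+|q-q'|+|l-l'|\big).
\end{aligned}
\end{equation}

\section{Sufficient condition for uniqueness: convex penalty}\label{sec:unique}

Consider any ONEC for \eqref{eq:penalty}.
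By \eqref{eq:moments} and \eqref{eq:criterion}, the drift of $\langle m,S\rangle$ is $-ZH-\frac12GZ^2=\frac12GZ^2-\ell Z$.
Doob's inequality shows that $\sup_t|m(t)|$ is integrable, and $G\ge0$.
Localization and monotone convergence therefore give
\begin{equation}\label{eq:value}
\langle m(t),S\rangle=\E_t\Big[\langle m(t_1),S\rangle+\int_t^{t_1}\big(\ell Z-\tfrac12G(m)Z^2\big)ds\Big],\qquad t\le t_1\le T.
\end{equation}
For a convex penalty, this identity forces every equilibrium into a region where \eqref{eq:bsde} is a contraction.

\begin{theorem}\label{thm:unique}
If $S''>0$ on $\R$, then $u^\circ$ is the only ONEC for \eqref{eq:penalty}.
\end{theorem}

\begin{proof}
Let $\delta=\min S''>0$ and take an ONEC. Then $G(m)\ge\delta$, so \eqref{eq:bsde} holds.
Let $t_1$ be the smallest time such that $m=\vec\alpha(y)$ on $[t_1,T]$ a.s.
Suppose that $t_1>0$, and put $b=y_{t_1}$ and $I=[t',t_1]$ with $t'<t_1$.
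Conditioning on $\mathcal F_{t_1}$ gives
\begin{equation}\label{eq:smooth}
\langle m(t),P\rangle=\E_t[P_b(M_{t_1}-M_t)],\qquad t\in I,\ \deg P\le n.
\end{equation}
Since $S_b''\ge\delta$, \eqref{eq:smooth} and \eqref{eq:value} yield
\[
\frac\delta2\,\E_t\int_t^{t_1}Z^2ds\le\langle m(t),S\rangle-S_b(0)\le\frac1{2\delta}\int_t^{t_1}\ell^2ds .
\]
Hence $|Z^2|_I\to0$ as $t'\uparrow t_1$.
By \eqref{eq:energy}, the BDG inequalities and \eqref{eq:smooth}, also $\sup_{t\in I}\|m(t)-\vec\alpha(b)\|_\infty\to0$.
Applying \eqref{eq:linear} to the bounded process $m_j-\alpha_j(b)$, we get
\[
|q_j^2|_I^{1/2}\le K\big(|Z^2|_I^{1/2}\,|q_{j-1}^2|_I^{1/2}+|Z^2|_I\big),
\]
so $|q_j^2|_I\to0$ by induction on $j$.
Thus $\epsilon:=|(|q|+2|\ell|)^2|_I^{1/2}\to0$, and for short $I$ both $m$ and $\vec\alpha(y)$ stay in a fixed compact subset of $\mathcal O$.
Now \eqref{eq:linear} and \eqref{eq:lipschitz} give
\[
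\|(m-\vec\alpha(y),q)\|_I\le2L(\epsilon^2+\epsilon)\,\|(m-\vec\alpha(y),q)\|_I<\infty .
\]
For short $I$ this norm must vanish, contrary to the choice of $t_1$.
So $t_1=0$, $q=0$ and $Z=Z^\circ$, which identifies the control as $u^\circ$.
\end{proof}

\section{Sufficient condition for multiplicity: gambling curves}\label{sec:multiple}

Let $n\ge3$ and let $\psi$ be general.
We first look for solutions with $\ell=0$ in which all conditional moments are functions of the conditional variance.
The function $c$ below is the change in the conditional variance per unit change in the conditional mean.

\begin{definition}\label{def:curve}
Let $b\ge0$ and $0<\bar v\le\infty$.
A \emph{moment curve at level $b$} consists of a bounded, continuous, nowhere vanishing function $c$ on $[0,\bar v)$
and a map $\mu\in C^2([0,\bar v);\R^{n-1})$ such that
$\mu(0)=\vec\alpha(b)$, $\mu_2(v)=b+v$, $|\mu(v)|\le K(1+v)^n$, and
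\begin{gather}
\tfrac12c^2\mu_j''-\mu_j'+jc\,\mu_{j-1}'+\binom j2\mu_{j-2}=0,\qquad 2\le j\le n,\label{eq:ode}\\
\Xi(v):=\int_0^v\exp\Big(\int_0^w\frac{2\,dx}{c(x)^2}\Big)dw\to\infty\quad\text{as }v\uparrow\bar v.\label{eq:scale}
\end{gather}
It is a \emph{gambling curve} if, in addition,
\begin{equation}\label{eq:fair}
G(\mu)>0,\qquad G(\mu)+c\,H(\mu,\mu')=0\qquad\text{on }[0,\bar v).
\end{equation}
\end{definition}

Fix a moment curve and $v\in(0,\bar v)$. Given a Brownian motion $\Wt$ on $[0,1]$, define for $\sigma<1$
\begin{gather*}
h_\sigma=\frac1{\sqrt{1-\sigma}}\exp\Big(-\frac{\Wt_\sigma^2}{2(1-\sigma)}\Big),\qquad V_\sigma=\Xi^{-1}\big(\Xi(v)h_\sigma\big),\\
\bar Z_\sigma=-\frac{\Xi(v)h_\sigma\Wt_\sigma}{(1-\sigma)\,c(V_\sigma)\,\Xi'(V_\sigma)},\qquad
\bar m=\mu(V),\qquad\bar q=c(V)\mu'(V)\bar Z .
\end{gather*}

\begin{lemma}\label{lem:realize}
\begin{enumerate}
\item[(a)] We have $V_0=v$, and $V$ extends continuously by $V_1=0$.
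The triple $(\bar m,\bar q,\bar Z)$ solves \eqref{eq:moments} on $[0,1]$ with $\Wt$ in place of $W$.
Both $\sup V$ and $\int_0^1\bar Z^2d\sigma$ have a finite exponential moment.
\item[(b)] Let $\sigma_*<1$ and $v_*<\bar v$. For $\sigma\le\sigma_*$ and $v\le v_*$,
$V$ stays in one deterministic compact subset of $[0,\bar v)$, and $\bar q$ is bounded by one constant.
\item[(c)] The vector $\mu(v)$ consists of the moments of a centered probability law, and $\mu_3(v)$ is nonzero with the sign of $c$.
For each convex polynomial $P$ of degree at most $n$, the function $\langle\mu(\cdot),P\rangle$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $dh=-h\Wt(1-\sigma)^{-1}d\Wt$, and $h_\sigma\to0$ a.s.\ as $\sigma\uparrow1$.
On $[0,\sigma_*]$ both $h$ and $h\Wt$ are bounded by constants, which gives (b).
Since $\Xi''=2\Xi'/c^2$, It\^o's formula gives
\begin{equation}\label{eq:V}
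dV=c(V)\bar Z\,d\Wt-\bar Z^2d\sigma .
\end{equation}
Put $\bar c=\sup|c|$ and $\Lambda=\int_0^\cdot\bar Z^2d\sigma$.
By \eqref{eq:V}, the stochastic exponential of $\bar c^{-2}\int c(V)\bar Z\,d\Wt$ is at least $\exp(\bar c^{-2}(V-v+\Lambda/2))$.
The maximal inequality for nonnegative supermartingales yields
\begin{equation}\label{eq:tail}
\mathbb P\Big(\sup_\sigma\big(V_\sigma+\tfrac12\Lambda_\sigma\big)>v+a\Big)\le e^{-a/\bar c^2},\qquad a>0.
\end{equation}
Equation \eqref{eq:moments} follows from \eqref{eq:V} and \eqref{eq:ode}. This proves (a).

Let $\bar M=\int\bar Z\,d\Wt$.
By \eqref{eq:generating}, \eqref{eq:tail} and the growth of $\mu$, the process $\langle\mu(V),P(\bar M+\cdot)\rangle$ is a uniformly integrable martingale whenever $\deg P\le n$.
Its values at $0$ and $1$ show that $\mu(v)$ is the moment vector of $\bar M_1+\sqrt b\,\Gamma$.
Next let $v'<v$, let $\varsigma$ be the first time at which $V=v'$, and let $Y$ be an independent centered variable with moments $\mu(v')$.
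For convex $P$, optional stopping and Jensen's inequality give
\[
\langle\mu(v),P\rangle=\E[P(\bar M_\varsigma+Y)]\ge\E[P(Y)]=\langle\mu(v'),P\rangle .
\]
Finally, taking expectations in \eqref{eq:moments} gives $\E[\Lambda_1]=v>0$ and $\mu_3(v)=3\E\int_0^1c(V)\bar Z^2d\sigma$.
\end{proof}

For a gambling curve, \eqref{eq:fair} gives $\bar Z=\mathcal Z(\bar m,\bar q,0)$, so that $d\bar m=\bar q\,d\Wt-f(\bar m,\bar q,0)\,d\sigma$.
We now allow $\ell\ne0$.
The difficulty is that $\bar m$ may be unbounded or approach the boundary of $\mathcal O$, so no single constant $L$ is available in \eqref{eq:lipschitz}.
We overcome it by running the later stages of the gamble on intervals so short that the reward collected there is negligible.

\begin{theorem}\label{thm:graft}
Let $t_1\in(0,T]$, and suppose that there is a gambling curve at level $b=y_{t_1}$.
Then there are $t_0\in(0,t_1)$, which may be taken arbitrarily close to $t_1$, and a continuum of ONECs with the following properties.
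\begin{enumerate}
\item[(i)] $G(m)>0$ on $[0,T]$, and $\E[e^{a|X_T|}]<\infty$ for some $a>0$.
\item[(ii)] The third central moment $m_3(0)=m_3(t_0)$ is nonzero and has the sign of $c$.
\item[(iii)] Outside $[t_0,t_1]$, $Z=\ell/G(m)$ is deterministic and continuous.
On $[t_0,t_1]$, $Z$ depends only on the increments of $W$ after $t_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: choice of constants.}
The function $\vec\alpha(y)$ solves $m'=-f(m,0,\ell)$ in $\mathcal O$ on $[0,t_1]$.
By continuous dependence, every sufficiently small $d\in(0,t_1)$ has the following property.
If $t_1-d<t_0<t_1$ and $|m(t_0)-\vec\alpha(b)|<d$, then the solution of this ordinary differential equation through $m(t_0)$ exists in $\mathcal O$ on $[0,t_0]$.
Fix such a $d$, and choose $v_*\in(0,\bar v)$ with $|\mu-\vec\alpha(b)|<d/2$ on $[0,v_*]$.
We construct one equilibrium for each $v\in[v_*/2,v_*]$. All the constants below are common to these $v$.

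There is a partition of $[0,1)$ into intervals $I_k=[\sigma_k,\sigma_{k+1}]$, $k\ge0$, together with numbers $d_k>0$ and compact sets $\mathcal K_k\subset\mathcal O$, such that:
\begin{itemize}
\item on $I_k$, the closed ball of radius $d_k$ about $\bar m$ lies in $\mathcal K_k$;
\item $\int_{I_k}|\bar q|^2d\sigma\le\epsilon_k^2$, where $\epsilon_k=1/(72L_k)$ and $L_k$ is the constant in \eqref{eq:lipschitz} for $\mathcal K_k$.
\end{itemize}
Indeed, by Lemma~\ref{lem:realize}(b), one radius and one compact set serve on each interval $[1-2^{-i},1-2^{-i-1}]$.
As $\bar q$ is bounded there, it suffices to cut that interval into finitely many short pieces.
These choices do not depend on which Brownian motion $\Wt$ is used.
Next choose positive numbers $\rho_k$ and $\Delta_k$ with
\begin{gather*}
\rho_k\le\min\{d_k,2^{-k}\epsilon_k\},\qquad \rho_{k+1}\le\rho_k/2,\qquad \rho_0<\min\Big\{d/2,\ \min_{[v_*/2,v_*]}|\mu_3|\Big\},\\
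\Delta_k\max\ell^2\le\rho_k^2,\qquad\sum_k\Delta_k<d .
\end{gather*}
Put $t_0=t_1-\sum_k\Delta_k$.
Let $\tau:[0,1]\to[t_0,t_1]$ be the increasing bijection that maps each $I_k$ affinely onto an interval of length $\Delta_k$. Define
\[
\Wt_\sigma=\int_{t_0}^{\tau(\sigma)}\tau'(\tau^{-1}(t))^{-1/2}\,dW_t,\qquad l_\sigma=\ell_{\tau(\sigma)}\,\tau'(\sigma)^{1/2}.
\]
Then $\Wt$ is a Brownian motion, and $\int_{I_k}l^2d\sigma\le\rho_k^2$.

\emph{Step 2: a contraction.}
In this step we work in the completed natural filtration of $\Wt$.
Let $\mathcal B$ be the set of progressively measurable pairs $(x,z)$, with $x$ continuous, such that $\|(x,z)\|_{I_k}\le\rho_k$ for all $k$.
It is complete for the norm $\sup_k\rho_k^{-1}\|\cdot\|_{I_k}$.
Given $(x,z)\in\mathcal B$, define $g$ and $(x^+,z^+)$ by
\begin{gather*}
g=f(\bar m+x,\bar q+z,l)-f(\bar m,\bar q,0),\\
x^+_\sigma=\E_\sigma\int_\sigma^1g\,ds,\qquad dx^+=z^+d\Wt-g\,d\sigma .
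\end{gather*}
Let $g'$ correspond to a second pair $(x',z')\in\mathcal B$.
When \eqref{eq:lipschitz} is applied to $g$ or to $g-g'$, we have $\chi\le2|\bar q|+|z|+|z'|+2|l|$, and so $|\chi^2|_{I_k}^{1/2}\le6\epsilon_k=1/(12L_k)$.
The conditional Cauchy--Schwarz inequality gives
\[
|g|_{I_k}\le\tfrac14\rho_k,\qquad|g-g'|_{I_k}\le\tfrac16\|(x-x',z-z')\|_{I_k}.
\]
Suppose that a process $g$ satisfies $|g|_{I_k}\le a\rho_k$ for all $k$.
Then $\|x^+_{\sigma_{k+1}}\|_\infty\le a\sum_{i>k}\rho_i\le a\rho_k$, and \eqref{eq:linear} gives $\|(x^+,z^+)\|_{I_k}\le3a\rho_k$.
Applying this to $g$ and to $g-g'$, we see that $(x,z)\mapsto(x^+,z^+)$ maps $\mathcal B$ into itself and has Lipschitz constant at most $1/2$.

Let $(x,z)$ be its fixed point, and put $\tilde m=\bar m+x$, $\tilde q=\bar q+z$ and $\tilde Z=\mathcal Z(\tilde m,\tilde q,l)$.
Then $\tilde m$ is continuous and $\mathcal O$-valued on $[0,1]$, and
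\[
d\tilde m=\tilde q\,d\Wt-f(\tilde m,\tilde q,l)\,d\sigma,\qquad\tilde m(1)=\vec\alpha(b).
\]
The value $\tilde m(0)$ is deterministic and within $\rho_0$ of $\mu(v)$.
By \eqref{eq:lipschitz}, $|(\tilde Z-\bar Z)^2|_{I_k}^{1/2}\le3L_k\rho_k\le2^{-k}$, so $|(\tilde Z-\bar Z)^2|_{[0,1]}<\infty$.
By \eqref{eq:energy} and Lemma~\ref{lem:realize}(a), $\int_0^1\tilde Z^2d\sigma$ has a finite exponential moment and $\sup|\tilde m|$ has all moments.

\emph{Step 3: the equilibrium.}
On $[t_0,t_1]$ set $m(\tau(\sigma))=\tilde m(\sigma)$ and $q(\tau(\sigma))=\tau'(\sigma)^{-1/2}\tilde q(\sigma)$.
On $[t_1,T]$ take $(m,q)=(\vec\alpha(y),0)$.
On $[0,t_0]$ take $q=0$, and let $m$ be the deterministic solution from Step~1 with $m(t_0)=\tilde m(0)$.
Since $f$ is homogeneous of degree two in $(q,l)$, the pair $(m,q)$ solves \eqref{eq:bsde} on $[0,T]$.

Let $Z=\mathcal Z(m,q,\ell)$ and $\xi=\int_0^TZ\,dW$.
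We have $\int_{t_0}^{t_1}Z^2dt=\int_0^1\tilde Z^2d\sigma$, and hence
\[
\E[e^{\pm a\xi}]\le\E\Big[\exp\Big(2a^2\int_0^TZ^2dt\Big)\Big]^{1/2}<\infty
\]
for small $a>0$.
By Lemmas~\ref{lem:moments} and~\ref{lem:criterion}, the control replicating $\xi$ is an ONEC, and it satisfies (i) and (iii).
On $[0,t_0]$, \eqref{eq:moments} shows that $m_3$ is constant. So (ii) follows from Lemma~\ref{lem:realize}(c) and the choice of $\rho_0$.

\emph{Step 4: distinctness.}
Let $v\ne v'$, with associated processes $V$ and $V'$.
There is $a>0$, independent of $\sigma$, such that $|V_\sigma-V'_\sigma|\ge a$ on $\{1/2\le h_\sigma\le1\}$.
This event has positive probability for each $\sigma\in(0,1)$.
If $k\ge1$ and $2\rho_k<a$, the two equilibria therefore have different conditional variances at time $\tau(\sigma_k)$.
\end{proof}

\section{Particular objective functions}\label{sec:cases}

\subsection{Linear combinations of central moments}

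We return to \eqref{eq:penalty}, with $\kappa_n\ne0$.
The first task is to solve \eqref{eq:ode}--\eqref{eq:fair} on an interval whose length is itself unknown.
We use $\log\Xi'$ as the independent variable, which turns this into a fixed-point problem on a half-line.

\begin{theorem}\label{thm:curve}
Let $b\ge0$. If $S_b''(0)>0$ and $S_b'''$ has no real zero, then there is a gambling curve at level $b$ for which $c$ has the sign of $-S_b'''$.
\end{theorem}

\begin{proof}
The degree $n$ is odd and at least $3$. System \eqref{eq:ode} says that
\[
\tfrac12c^2\langle\mu'',P\rangle-\langle\mu',P\rangle+c\langle\mu',P'\rangle+\tfrac12\langle\mu,P''\rangle=0,\qquad\deg P\le n.
\]
The map $P\mapsto P_b$ commutes with differentiation, and affine terms of the penalty do not enter $G$ or $H$.
So a gambling curve $(c,\mu)$ at level $0$ for $S_b$ gives one at level $b$ for $S$, with moments $P\mapsto\langle\mu,P_b\rangle$.
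Moreover, replacing $S(x)$ by $S(-x)$ corresponds to replacing $(c,\mu_j)$ by $(-c,(-1)^j\mu_j)$.
We may thus assume that $b=0$ and $S'''<0$.

\emph{Step 1: the linear system.}
Let $c\ge0$ be a bounded continuous function of a variable $r\in[0,\infty)$.
Starting from $\nu_0=1$ and $\nu_1=p_0=p_1=0$, define for $2\le j\le n$
\begin{equation}\label{eq:recursion}
p_j(r)=\int_r^\infty e^{r-w}\Big(jc\,p_{j-1}+\binom j2\nu_{j-2}\Big)(w)\,dw,\qquad\nu_j(r)=\frac12\int_0^rc^2p_j\,dw .
\end{equation}
These functions are nonnegative, $\nu_j$ is nondecreasing, and $p_2=1$.
Since $\nu_2(w)\le\nu_2(r)+\frac12(\sup c)^2(w-r)$ for $w\ge r$, induction gives
\begin{equation}\label{eq:growth}
p_j\le K(1+\nu_2)^{j-2},\qquad\nu_j\le K(1+\nu_2)^{j-1},\qquad 2\le j\le n,
\end{equation}
where $K$ depends only on $n$ and on an upper bound for $c$.
By dominated convergence, $(\nu,p)$ depends continuously on $c$ under bounded, locally uniform convergence.

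Suppose that $c>0$ everywhere. Then $v=\nu_2(r)$ is a $C^1$ change of variable onto $[0,\bar v)$, where $\bar v=\nu_2(\infty)$.
Regard $c$ as a function of $v$ and put $\mu(v)=\nu(r)$. We obtain
\[
\mu'=p,\qquad\tfrac12c^2\mu_j''=\frac{dp_j}{dr}=p_j-jc\,p_{j-1}-\binom j2\nu_{j-2},\qquad\Xi'(v)=e^r .
\]
Hence $(c,\mu)$ is a moment curve provided that
\begin{equation}\label{eq:scale2}
\int_0^\infty e^rc(r)^2dr=\infty .
\end{equation}
This holds when $\inf c>0$. In that case Lemma~\ref{lem:realize}(c) gives, for $\deg P\le n$,
\begin{equation}\label{eq:positive}
\langle\nu,P\rangle\ge0\ \text{ if }P\ge0,\qquad\langle p,P\rangle\ge0\ \text{ if }P\text{ is convex}.
\end{equation}
Applying this to $c+1/k$ and letting $k\to\infty$ extends \eqref{eq:positive} to all bounded continuous $c\ge0$.

\emph{Step 2: a bound independent of $c$.}
Put $G=\langle\nu,S''\rangle$ and $Q=-\langle p,S'\rangle$. The equation in \eqref{eq:fair} reads $G=cQ$.
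The polynomial $-S'''$ is positive and has degree $n-3$.
So $-S'(x)-\delta(x^2+x^{n-1})$ is convex for some $\delta>0$.
By \eqref{eq:recursion} and the monotonicity of $\nu_{n-3}$, we have $p_{n-1}\ge\nu_{n-3}$. Thus \eqref{eq:positive} gives
\[
Q\ge\delta(1+p_{n-1})\ge\delta(1+\nu_{n-3}).
\]
The leading term of $S''$ is $-ax^{n-2}$ with $a>0$.
As $n-3$ is even, $S''(x)\le K_0(1+x^{n-3})-ax^{n-2}$ on $\R$ for some $K_0>0$.
Since $\nu_{n-2}\ge0$, \eqref{eq:positive} gives
\[
G\le K_0(1+\nu_{n-3}).
\]
Consequently $\mathcal Tc:=\max\{G,0\}/Q$ takes values in $[0,K_0/\delta]$, whatever $c$ is.

\emph{Step 3: the fixed point.}
Let $\mathcal C$ be the set of continuous functions $[0,\infty)\to[0,K_0/\delta]$.
It is closed and convex in the topology of locally uniform convergence, and $\mathcal T:\mathcal C\to\mathcal C$ is continuous.
By \eqref{eq:recursion} and \eqref{eq:growth}, the functions $G$, $Q$ and their derivatives are bounded on compact intervals, uniformly over $\mathcal C$.
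Since $Q\ge\delta$, the Arzel\`a--Ascoli theorem shows that $\mathcal T(\mathcal C)$ is relatively compact.
The Schauder--Tychonoff theorem yields $c=\mathcal Tc$.

We have $G=S''(0)>0$ at $r=0$, and $dG/dr=\frac12c^2\langle p,S''\rangle$. As long as $G>0$, it follows that
\[
\frac d{dr}\frac1G=-\frac{\langle p,S''\rangle}{2Q^2}.
\]
The right-hand side is locally bounded on $[0,\infty)$, so $G$ never vanishes. Hence $c=G/Q>0$ and \eqref{eq:fair} holds.

It remains to check \eqref{eq:scale2}. This is clear if $\bar v=\infty$.
If $\bar v<\infty$, then $p$ and $Q$ are bounded by \eqref{eq:growth}.
The last display then gives $1/G\le K(1+r)$, so $c\ge1/(K(1+r))$, and \eqref{eq:scale2} holds again.
\end{proof}

We can now answer the question in the introduction.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:penalty} under Assumption~\ref{ass}.
Suppose that $S'''$ has no real zero, or that $S_b'''$ has no real zero for some $b\in(0,y_0)$.
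\begin{enumerate}
\item[(i)] There is a continuum of ONECs for which $G(m)>0$, $X_T$ has a finite exponential moment,
and the third central moment of $X_T$ is nonzero with the sign of $\kappa_n$.
\item[(ii)] If $\ell\not\equiv0$, these controls can be chosen so that each of them determines $S$.
That is, with the same dynamics and the same $\kappa$, none of them is an ONEC for any other polynomial penalty of the form \eqref{eq:penalty}, of any degree.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\ell\equiv0$, take $b=0$ and $t_1=T$.
Otherwise $y_0>0$. Gaussian smoothing preserves a strict sign, so we may take $b\in(0,y_0)$ such that $S_b'''$ has no real zero.
Choose $t_1\in(0,T)$ with $y_{t_1}=b$.
In both cases $S_b''(0)>0$ by Assumption~\ref{ass}, and $-S_b'''$ has the sign of $\kappa_n$.
Theorems~\ref{thm:curve} and~\ref{thm:graft} give (i).

For (ii), take $t_0$ so close to $t_1$ that $y_{t_0}<y_0$.
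Then $\ell$ vanishes identically on neither $[0,t_0]$ nor $[t_1,T]$.
Suppose that one of our controls is also an ONEC for $S+P$, where $P(0)=P'(0)=0$.
As $X_T$ has all moments, $m_j$ and $q_j$ are defined for all $j$. Subtracting the two versions of \eqref{eq:criterion} gives
\begin{equation}\label{eq:identify}
\langle m,P''\rangle Z+\langle q,P'\rangle=0 .
\end{equation}
Outside $[t_0,t_1]$, the conditional law of $X_T-M_t$ is deterministic by Theorem~\ref{thm:graft}(iii), so all the $q_j$ vanish there.

On a subinterval of $[t_1,T]$ where $Z\ne0$, \eqref{eq:identify} gives $\E[P''(\sqrt z\,\Gamma)]=0$ for an interval of values $z$.
Hence $P$ is odd.
In the same way, a subinterval of $[0,t_0]$ gives, with $Y=X_T-M_{t_0}$,
\[
0=\E[P''(Y+\sqrt z\,\Gamma)]=\sum_{k\ge0}\frac{(z/2)^k}{k!}\,\E[P^{(2k+2)}(Y)]
\]
for an interval of values $z$. So all the expectations in the sum vanish.
If $P$ had degree $d\ge5$, one of them would be $\E[P^{(d-3)}(Y)]$.
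Since $P^{(d-3)}$ is an odd cubic and $\E[Y]=0$, this is a nonzero multiple of $m_3(t_0)\ne0$.
Therefore $P(x)=ax^3$, and \eqref{eq:identify} becomes $3aq_2=0$.
If $q_2$ vanished identically, \eqref{eq:moments} would make $m_3$ a martingale with terminal value $0$, contrary to $m_3(0)\ne0$.
Thus $a=0$.
\end{proof}

\begin{corollary}\label{cor:parity}
\begin{enumerate}
\item[(i)] Let $\gamma>0$, $n\ge2$ and $\kappa_j=\gamma^{j-1}$, so that $S$ is the Taylor polynomial of order $n$ of $(e^{-\gamma x}-1+\gamma x)/\gamma$.
For every horizon and all coefficients of the model, the ONEC is unique if $n$ is even, and there is a continuum of ONECs if $n$ is odd.
\item[(ii)] Let $n$ be odd, $\kappa_n\ne0$, $\kappa_2>0$ and $\kappa_{2j}\ge0$ for all $j$.
There is a finite $\theta_*$, depending only on $S$, such that the conclusions of Theorem~\ref{thm:main} hold whenever $\int_0^T\ell^2dt>\theta_*$.
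If the odd-order terms are deleted from $S$, then $u^\circ$ is unchanged and is the only ONEC.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $E_k(x)=\sum_{i=0}^kx^i/i!$. For even $k$ this polynomial is positive.
Indeed, $E_0=1$, and for even $k\ge2$ a minimizer satisfies $E_{k-1}(x)=0$, so that $x\ne0$ and $E_k(x)=x^k/k!>0$.
In (i) we have $S''(x)=\gamma E_{n-2}(-\gamma x)$ and, for $n\ge3$, $S'''(x)=-\gamma^2E_{n-3}(-\gamma x)$.
Apply Theorems~\ref{thm:unique} and~\ref{thm:main}.

In (ii), $S'''$ is a nonzero constant if $n=3$.
If $n\ge5$, then $-\kappa_nS'''(x)\ge\delta x^{n-3}-K$ for some $\delta>0$, while $\E[(x+\sqrt b\,\Gamma)^{n-3}]\ge b^{(n-3)/2}$ for all $x$.
In either case $S_{b_*}'''$ has no real zero for some $b_*>0$.
By \eqref{eq:y}, we may take $\theta_*=\int_0^{b_*}S_b''(0)^2db$.
Deleting the odd-order terms leaves $S_b''(0)$ unchanged and makes $S''\ge\kappa_2$, so Theorem~\ref{thm:unique} applies.
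\end{proof}

\begin{remark}
The additional equilibria do not arise from indifference.
Since $G(m)>0$, Lemma~\ref{lem:criterion} shows that, at almost every time, each nonzero spike deviation causes a strictly positive loss of order $\varepsilon$.
Nor can they be removed by requiring more moments of $X_T$ in the definition of admissibility.
\end{remark}

\subsection{Mean-variance-skewness objective function}

Let $S(x)=\kappa_2x^2/2-\kappa_3x^3/6$ with $\kappa_2>0$ and $\kappa_3\ne0$.
Here $Z^\circ=\ell/\kappa_2$, and $u^\circ$ is the mean-variance equilibrium.
Put $c=2\kappa_2/\kappa_3$, and let $\widehat{\mathbb P}$ be the measure under which $\widehat W=W-\frac2c\int Z^\circ dt$ is a Brownian motion.
Let $\mathcal N$ be the set of continuous nonnegative local $\widehat{\mathbb P}$-martingales $N$ on $[0,T]$ with $N_T=0$.

\begin{theorem}\label{thm:mvs}
\begin{enumerate}
\item[(i)] The relation $m_2=y+\frac{c^2}2\log(1+N)$ is a bijection between the ONECs and $\mathcal N$, and $N=0$ corresponds to $u^\circ$.
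In particular, $u^\circ$ has the smallest conditional variance among all ONECs, and it is the only one whose conditional variance is bounded.
\item[(ii)] If $\ell\equiv0$, every ONEC with variance $m_2(0)=v>0$ satisfies $X_T-\E[X_T]=(\Lambda-v)/c$,
where $\Lambda$ is inverse Gaussian with mean $v$ and shape parameter $v^2/c^2$.
\item[(iii)] There are ONECs $u$ such that $J(t,X_t,u)>J(t,X_t,u^\circ)$ a.s.\ for every $t<T$, both controls being started from the same state $X_t$.
Among them, $J(0,x_0,u)$ is unbounded above.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $G=\kappa_2$ and $H=-\kappa_3q_2/2$.
With $\varphi=Z-Z^\circ$, condition \eqref{eq:criterion} says that $q_2=c\varphi$. So for an ONEC, $V=m_2-y$ satisfies
\begin{equation}\label{eq:mvs}
dV=c\varphi\,d\widehat W-\varphi^2dt,\qquad V_T=0 .
\end{equation}
Then $1+N=e^{2V/c^2}$ satisfies $dN=\frac2c(1+N)\varphi\,d\widehat W$.
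Hence $1+N$ is a positive local $\widehat{\mathbb P}$-martingale, and so a supermartingale, with terminal value $1$.
This gives $N\in\mathcal N$. Also, $N$ determines $\varphi$ and therefore the control.

Conversely, each $N\in\mathcal N$ defines through the same formulas a solution $(V,\varphi)$ of \eqref{eq:mvs} with $V\ge0$.
The proof of \eqref{eq:tail} shows that $\sup V$ and $\int_0^T\varphi^2dt$ have all moments under $\widehat{\mathbb P}$, and hence under $\mathbb P$.
By Lemma~\ref{lem:moments} with $n=2$, the conditional variance of $\xi=\int_0^T(Z^\circ+\varphi)\,dW$ is $y+V$.
Thus $q_2=c\varphi$, and the control replicating $\xi$ is an ONEC.
A bounded element of $\mathcal N$ is a martingale and so vanishes. This proves (i).

Let $\ell\equiv0$ and $\Lambda=\int_0^T\varphi^2dt$. Then \eqref{eq:mvs} gives $c(X_T-\E[X_T])=\Lambda-v$.
The process $V$ stays at $0$ once it arrives there, because $N$ does.
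By the Dambis--Dubins--Schwarz theorem, $\Lambda$ is the first zero of $a\mapsto v+c\Wt_a-a$ for some Brownian motion $\Wt$. This proves (ii).

For (iii), note that $\Theta(t,X_t)=\E_t^{\mathbb Q}[X_T]=M_t-\E_t^{\mathbb Q}\int_t^T\lambda Z\,ds$.
Together with \eqref{eq:value}, this gives for every ONEC
\[
J(t,X_t,u)=\kappa\Theta(t,X_t)+\frac{\kappa_2}2y_t+\frac{\kappa_2}2\,\E_t\int_t^T\varphi^2ds+\E_t^{\mathbb Q}\int_t^T\ell\varphi\,ds .
\]
The first two terms add up to $J(t,X_t,u^\circ)$.
Choose deterministic signs $\iota_t\in\{-1,1\}$ with $c\,\iota_t\ell_t\ge0$.
For $N_0>0$, let $dN_t=N_t\iota_t(T-t)^{-1/2}d\widehat W_t$.
Then $N_t\to0$ as $t\uparrow T$, so $N\in\mathcal N$, and
\[
\varphi_t=\frac{c\,\iota_t}{2\sqrt{T-t}}\,\frac{N_t}{1+N_t}.
\]
Since $\varphi\ne0$ and $\ell\varphi\ge0$ on $[0,T)$, the strict inequality follows.
As $N_0\uparrow\infty$, $\varphi_t^2$ increases to $c^2/(4(T-t))$, which is not integrable. Hence $J(0,x_0,u)\to\infty$.
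\end{proof}

\begin{remark}
The change of variable in (i) is the one used by \citet{AIP} and \citet{FMW}.
In the utility maximization problem of the latter paper, the additional BSDE solutions do not give optimal strategies.
Here each of them gives an equilibrium.
Part (i) also explains why they are missed when the BSDE is solved among bounded processes.
\end{remark}

\subsection{Linear combinations of cumulants}

Let $k_j(m)$ be the $j$-th cumulant of a centered law with moments $m$, and consider
\begin{equation}\label{eq:cumulant}
\psi(m)=\sum_{j=2}^n(-1)^{j+1}\frac{\kappa_j}{j!}k_j(m),\qquad\kappa_2>0,\quad\kappa_n\ne0,\quad n\ge3.
\end{equation}
For $n=4$, the last term penalizes $m_4-3m_2^2$, as in the excess kurtosis objective of \citet{WLW}.
In this case gambling curves can be written down.

\begin{theorem}\label{thm:cumulant}
For \eqref{eq:cumulant}, Assumption~\ref{ass} holds and $u^\circ$ is the mean-variance equilibrium. If the polynomial
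\[
\Pi(x)=\sum_{i=0}^{n-2}\frac1{i+1}\binom{2i}i\kappa_{i+2}\,x^i
\]
has a real zero, then on every horizon there is a continuum of ONECs with nonzero third central moment.
This is the case for every odd $n$, and for $n=4$ when $\kappa_3^2\ge8\kappa_2\kappa_4$.
\end{theorem}

\begin{proof}
We use the generating functions from Lemma~\ref{lem:moments}.
Let $\mathcal L$ be the linear functional on formal power series that sends $w^j$ to $(-1)^j\kappa_j$ for $2\le j\le n$, and the other powers to $0$.
Then $\psi(m)=-\mathcal L(\log\hat m)$, and differentiation gives
\[
G=\mathcal L(w^2)=\kappa_2,\qquad H(m,q)=\mathcal L(w\hat q/\hat m).
\]
This proves the first assertion.
For a constant $c\ne0$, the Catalan series
\[
\phi(w)=\sum_{i\ge0}\frac1{i+1}\binom{2i}i\Big(\frac c2\Big)^iw^{i+1}
\]
satisfies $\phi=w+c\phi^2/2$.
Hence $\hat\mu(v)=\exp(v\phi^2/2)$ solves $\frac12c^2\hat\mu''+(cw-1)\hat\mu'+\frac12w^2\hat\mu=0$, which is \eqref{eq:ode}.
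Its coefficients up to order $n$ are polynomials in $v$ of degree at most $n/2$.
They form a moment curve at level $0$ on $[0,\infty)$, and
\[
G+cH(\mu,\mu')=\mathcal L(w\phi)=\Pi(-c/2).
\]
A real zero of $\Pi$ is nonzero, since $\Pi(0)=\kappa_2$. It therefore gives a gambling curve, and Theorem~\ref{thm:graft} applies with $t_1=T$.
\end{proof}

\section{Concluding remark}\label{sec:end}

Odd-order moments do not affect the deterministic equilibrium of the linear problem, but they can decide whether other open-loop equilibria exist.
A polynomial penalty with $S''>0$ admits no other.
When the deterministic equilibrium exists and $S'''$ has no real zero, there is a continuum of others,
and for $\ell\not\equiv0$ a single one of them can reveal the whole penalty.

Our conditions do not classify all polynomials.
They leave out the non-convex penalties of even degree, and short horizons for penalties of odd degree whose third derivative has a real zero.
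The results concern unconstrained open-loop controls, and we make no claim about closed-loop equilibria.

\end{document}
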